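# Optimal Allocation of Antennas to Widely Separated Arrays: Threshold SNR and Asymptotically Exact Localization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radar with $n$ receiving elements can group them into widely separated arrays of any number and sizes. We determine, as $n\to\infty$, the smallest localization mean squared error (MSE) over all groupings, placements and estimators. The arrays are half-wavelength uniform linear arrays on a circle, and the waveforms are fixed. The scene contains a fixed number of separated targets whose reflectivities are independent Gaussian variables.

Let the path gains be equal, let the SNR $\rho$ per element and transmitter be bounded, and let the total SNR divided by $\ln n$ tend to $s$. There is an explicit threshold $s^*\approx25.5$. Below it we find the exact polynomial order of the minimum MSE. Above it the minimum is asymptotic to $\Gamma/[\rho(n-n_0)^3]$, where $\Gamma$ is an optimized extended Miller–Chang constant and $n_0/n\to s^*/s$. For finite $s>s^*$, every asymptotically optimal allocation spends $n_0(1+o(1))$ elements on order $\ln n$ small arrays, and every allocation into equal arrays loses a factor of order at least $\ln^2n$. For unequal gains we give two-sided bounds, which coincide at any fixed SNR.

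**Index Terms.** Distributed arrays, MIMO radar, antenna allocation, threshold effect, diversity, extended Miller–Chang bound (EMCB).

## I. Introduction

A radar with widely separated arrays can use an antenna element in two ways. The element can lengthen an existing array and sharpen its beam, or it can help to form another array, which sees an independent target reflectivity. Khomchuk, Blum and Bilik [1] derived Cramér–Rao lower bounds (CRLBs) for such a radar and left open how a fixed number of elements should be divided. Their simulations, with arrays of equal size, showed that the division affects both the MSE and the threshold SNR. They also showed that the CRLB can be misleading when there are few arrays.

The CRLB cannot settle the question, because it ignores the large errors that occur when the echoes fade below a noise peak. It is nevertheless the usual criterion for sensor placement [2], [3] and antenna allocation [4], [5]. The closest of these works is [4], which optimizes a common array size in a random network. Threshold effects are included in [6]–[8] through approximations of, or bounds on, the MSE of one array. We know of no earlier result that determines the minimum MSE over allocations.

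Two classical subjects supply ingredients of the answer. The first is the balance between local and anomalous errors in nonlinear modulation [9], [10], with converse bounds for nonfading Gaussian channels in [11], [12]. The second is optimum diversity: a fixed energy should be spread over fading branches of moderate SNR, in communication [13], [14] and in detection [15], [16]. The function $C_t$ used below, and its optimization per unit energy, come from [13]–[15].

We show that the two uses of an element should be assigned to different arrays. With equal path gains, $M_t$ transmitters and $s>s^*$, the minimum MSE is

$$
\mathcal E_n^*=(1+o(1))\frac{\Gamma}{\rho\,(n-n_0)^3},\qquad n_0=\frac{s^*\ln n}{M_t\rho}. \tag{1}
$$

For finite $s$, this is approached by forming about $7.2\ln n$ transmit–receive paths from $n_0$ elements, each path at an SNR near $5.5$ dB. These paths suppress anomalous errors. The other elements form arrays of size proportional to $n$, which provide the accuracy. The main difficulty is the converse, since it must cover arrays of all sizes whose sites may cluster on any number of scales.

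Under Assumptions 1–4 below and equal gains, the contributions are: a) the threshold $s^*$ and the law (1); b) the exact MSE exponent below the threshold; c) the structure of optimal allocations, and the loss of equal arrays, for finite $s>s^*$; d) the value of $\Gamma$ for a small surveillance region and $M_t\ge2$. At fixed SNR, (1) holds for unequal gains too.

Section II gives the model. Section III states two lower bounds, and Section IV describes an estimator that meets them. Section V solves the allocation problem, and Section VI concludes. The longer proofs are in the appendices.

## II. Signal Model

We use the stochastic model of [1], with the circular geometry and the location-only problem of its simulations, and allow the array sizes to differ. There are $Q$ targets at $p_1,\dots,p_Q$ in the disc $\mathcal D=\{|p|\le R_0\}$. The numbers $Q$ and $M_t$ are fixed.

An *allocation* $\mathcal A$ consists of any number of distinct sites $z_l$ on the circle $|z|=R$, where $R>R_0$, and array sizes $L_l$ with $\sum_lL_l\le n$. Each array faces the origin. Let $u_l(p)$ be the sine of the bearing of $p$ from array $l$, and let

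$$
\mathbf a_L(u)=\big(e^{j\pi(m-(L-1)/2)u}\big)_{m=0}^{L-1}.
$$

On the path $i=(k,l)$ from transmitter $k$ to array $l$, the observation is

$$
\mathbf r_i=\sum_{q=1}^Q\alpha_i^q\,\mathbf h_i(p_q)+\mathbf e_i,\qquad
\mathbf h_i(p)=\sqrt\rho\;\mathbf a_{L_l}(u_l(p))\otimes\mathbf b_k(z_l,p). \tag{2}
$$

The vector $\mathbf b_k\in\mathbb C^N$ contains the delayed waveform, the transmit gain and the propagation loss.

*Assumption 1 (Waveforms and gains):* The functions $\mathbf b_k(z,p)$ do not depend on $n$ and are smooth for $z$ on the circle and $p$ in a neighborhood of $\mathcal D$. The gains $g_k=\|\mathbf b_k\|^2$ satisfy $0<g_-\le g_k\le g_+$. *Equal gains* means $g_-=g_+=1$.

*Assumption 2 (Fluctuating targets):* All reflectivities $\alpha_i^q$ and all noise entries are independent $\mathcal{CN}(0,1)$ variables, independent of the positions.

*Assumption 3 (Separated targets):* The vector $\psi=(p_1,\dots,p_Q)$ is uniform on the set $\Psi\subset\mathcal D^Q$ where all mutual distances are at least $\delta$. Here $\delta>0$ is fixed and $Q\delta^2<R_0^2$.

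*Assumption 4 (SNR):* The known SNR $\rho=\rho_n$ is bounded, and $M_t\rho n/\ln n\to s\in(0,\infty]$. A fixed $\rho$ corresponds to $s=\infty$.

The targets are unlabeled, so we define

$$
\mathcal E(\mathcal A)=\inf_{\hat p}\ \mathbb E\Big[\min_\pi\frac1Q\sum_q|\hat p_{\pi(q)}-p_q|^2\Big],\qquad
\mathcal E_n^*=\inf_{\mathcal A}\mathcal E(\mathcal A),
$$

where $\pi$ runs over permutations. Estimators may be biased or randomized.

We write $\omega=\ln n$. The SNR of a path is $\lambda_i(p)=\|\mathbf h_i(p)\|^2$, and $\mathbf v_i=\mathbf h_i/\|\mathbf h_i\|$. The area of a set $U$ is $|U|$. The positive constants $K$ and $c$ may change between occurrences, and depend only on the model and on parameters declared fixed. Appendix F collects elementary facts about (2).

## III. Lower Bounds

### A. Anomalous Errors

For $0\le t\le1$ put

$$
C_t(\lambda)=\ln(1+t\lambda)-t\ln(1+\lambda).
$$

This is concave in $t$, with its maximum at $t(\lambda)=1/\ln(1+\lambda)-1/\lambda<1/2$. The maximum is the Chernoff information between $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,1+\lambda)$:

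$$
C(\lambda)=\frac{\ln(1+\lambda)}\lambda-1-\ln\frac{\ln(1+\lambda)}\lambda .
$$

It is increasing and at most $\ln(1+\lambda)$. The ratio $C(\lambda)/\lambda$ vanishes at $0$ and at $\infty$. Define

$$
\kappa=\max_{\lambda>0}\frac{C(\lambda)}\lambda,\qquad s^*=\frac2\kappa,\qquad
\chi(s)=\sup_{0\le t\le1,\ \lambda>0}\frac{s\,C_t(\lambda)/\lambda-t}{1-t/2}. \tag{3}
$$

Let $\lambda^*$ be a maximizer of $C(\lambda)/\lambda$. Numerically, $\lambda^*\approx3.54$, $\kappa\approx0.0784$ and $s^*\approx25.5$. The proofs use only the definitions.

Since $C_t(\lambda)\le t\lambda$, we have $\chi(s)=0$ for $s\le1$. Taking $\lambda$ large and then $t$ small gives $\chi(s)>0$ for $s>1$. Also, $\chi(s)\le2s/s^*$ for $s\le s^*$, and $\chi(s^*)=2$.

**Proposition 1.** *Let $s<\infty$. Uniformly over allocations,*

$$
\mathcal E(\mathcal A)\ge n^{-o(1)}\exp\Big(-M_t\sum_lC(g_+\rho L_l)\Big). \tag{4}
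$$

*With equal gains, also*

$$
\mathcal E(\mathcal A)\ge n^{-\chi(s)-o(1)}. \tag{5}
$$

The proof is in Appendix A. The usual reduction to an $M$-ary test is too weak here, because it counts each wrong decision as an error of one cell. Instead, we choose an extremal set of positions on which some of the arrays are uninformative. A fade of the other arrays then leaves the target unlocated within that set.

### B. Local Errors

A *design* $\mathbf w$ is a finite set of distinct sites with weights $w_l>0$. For independent $\mathcal{CN}(0,1)$ variables $\alpha_{kl}$, let

$$
\mathbf J_{\mathbf w}(p)=\frac{\pi^2}6\sum_lw_l^3\Big(\sum_kg_k(z_l,p)|\alpha_{kl}|^2\Big)\nabla u_l(p)\nabla u_l(p)^T,
$$

$$
B(\mathbf w)=\mathbb E\,\mathrm{Tr}\,\mathbf J_{\mathbf w}(p_1)^{-1},\qquad
\Gamma=\inf\Big\{B(\mathbf w):\sum_lw_l=1\Big\}. \tag{6}
$$

For sizes $L_l\approx w_ln$, the matrix $\rho n^3\mathbf J_{\mathbf w}$ is the leading term of the Fisher information given the reflectivities. Thus $B(\mathbf w)/(\rho n^3)$ is the large-array form of the EMCB [17] used in [1], averaged over position. Jensen's inequality gives $\Gamma>0$, and (F3) with five sites gives $\Gamma<\infty$. By scaling, $B(\mathbf w)\ge\Gamma/(\sum_lw_l)^3$ for every design.

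For a sequence of allocations $\mathcal A_n$, define the share of elements in large arrays by

$$
W_n(\eta)=\frac1n\sum_{l:\,L_l\ge\eta n}L_l .
$$

**Proposition 2.** *Let $W>0$. If $\limsup_nW_n(\eta)\le W$ for every $\eta>0$, then*

$$
\liminf_n\rho n^3\,\mathcal E(\mathcal A_n)\ge\Gamma/W^3. \tag{7}
$$

*The same holds along subsequences. Moreover, for large $n$ every allocation satisfies*

$$
\mathcal E(\mathcal A)\ge c\Big/\Big(n+\rho\sum_lL_l^3\Big). \tag{8}
$$

Appendix B derives these bounds from the van Trees inequality.

## IV. Two-Stage Estimation

### A. Acquisition With Small Arrays

Fix $\lambda>0$, $\beta>0$ and $0\le\gamma<1$. Place $m$ arrays at equal spacing on an arc of angle $n^{-\gamma}$, where $M_tm=(\beta+o(1))\omega$. Each has $L\asymp n/\omega$ elements, with $g_-\rho L\ge\lambda$. By adding independent noise and rescaling, the estimator can arrange that $g_-\rho L=\lambda$.

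Divide the plane into polar cells about $z_1$, with bearing step $1/n$ and range step $n^{\gamma-1}$. Form a grid $\mathcal G$ by taking one point of $\mathcal D$ from each cell that meets $\mathcal D$. For a clipping level $H$, score each grid point by

$$
Z(x)=\sum_i\phi\big(\mathbf v_i(x)^H\mathbf r_i\big),\qquad
\phi(y)=\frac\lambda{1+\lambda}\min(|y|^2,H)-\ln(1+\lambda).
$$

Clipping limits the influence of an array for which $x$ shares a bearing with a target. Select the point with the highest score, delete all points within $\delta/2$ of it, and repeat until $Q$ points $\tilde p_q$ have been selected.

**Proposition 3.** *Let $0<t\le1/2$ and*

$$
\chi_1<\frac{\beta C_t(\lambda)-(2-\gamma)t}{1-t}. \tag{9}
$$

*For a large enough fixed $H$, with probability $1-O(n^{-\chi_1})$ uniformly in $\psi\in\Psi$, the selected points can be ordered so that $|\tilde p_q-p_q|\le n^{\gamma-1}\omega^3$ for all $q$.*

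The proof is in Appendix C.

### B. Refinement With Large Arrays

Fix a design $\mathbf w$ and use further arrays of sizes $\lfloor w_ln\rfloor$. Put

$$
A_l(p,p')=|\det(p'-p,\ z_l-p)|.
$$

By (F1), this measures the difference between the bearings of $p$ and $p'$ from array $l$. For target $q$, retain the set $G_q$ of arrays with $A_l(\tilde p_q,\tilde p_{q'})\ge1/\omega$ for all $q'\ne q$. The final estimate is the local single-target deterministic maximum-likelihood estimate

$$
\hat p_q=\arg\max_{|x-\tilde p_q|\le2\omega^3/n}\ \sum_{l\in G_q}\sum_k|\mathbf v_{kl}(x)^H\mathbf r_{kl}|^2 .
$$

**Proposition 4.** *Let $\mathbf w$ have at least $2Q+30$ sites. Condition on $\psi$, and let $\tilde p_q\in\mathcal D$ be nonrandom points with $|\tilde p_q-p_q|\le\omega^3/n$. Then $\rho n^3\,\mathbb E|\hat p_q-p_q|^2$ is uniformly bounded for large $n$. For almost every $\psi$ it converges to $\mathbb E\,\mathrm{Tr}\,\mathbf J_{\mathbf w}(p_q)^{-1}$, uniformly in the points $\tilde p_q$.*

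The proof is in Appendix D. The condition on the number of sites costs nothing asymptotically, since sites of arbitrarily small weight can be added without increasing $B(\mathbf w)$.

## V. Optimal Allocation

### A. Minimum MSE

**Theorem 1.** *Let Assumptions 1–4 hold.*

*a) With equal gains and $0<s\le s^*$, we have $\mathcal E_n^*=n^{-\chi(s)+o(1)}$.*

*b) With equal gains and $s^*<s\le\infty$, the law (1) holds.*

*c) With general gains and $s^*/g_-<s\le\infty$,*

$$
\Gamma\Big(1-\frac{s^*}{g_+s}\Big)^{-3}\le\liminf_n\rho n^3\mathcal E_n^*\le\limsup_n\rho n^3\mathcal E_n^*\le\Gamma\Big(1-\frac{s^*}{g_-s}\Big)^{-3}.
$$

*In particular, $\mathcal E_n^*\sim\Gamma/(\rho n^3)$ at any fixed SNR.*

*Proof of a).* The lower bound is (5), and the upper bound is trivial for $s\le1$. For $s>1$, take $0<\chi'<\chi(s)$. There are $t$ and $\lambda$ with

$$
sC_t(\lambda)/\lambda>t+\chi'(1-t/2).
$$

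The right side increases in $t$ because $\chi'<2$, and $t(\lambda)<1/2$. We may therefore take $0<t\le1/2$.

Apply Proposition 3 with $L=\lceil\lambda/\rho\rceil$, $m=\lfloor n/L\rfloor$, $\beta=s/\lambda$ and $\gamma=1-\chi'/2$. The right side of (9) exceeds $\chi'$. The MSE is thus at most $n^{2\gamma-2}\omega^6+O(n^{-\chi'})=n^{-\chi'+o(1)}$. Let $\chi'\uparrow\chi(s)$.

*Proof of the upper bound in c).* Fix a small $\epsilon>0$. Use Proposition 3 with $\gamma=0$, $\lambda=\lambda^*$ and $t=t(\lambda^*)$.

If $s<\infty$, take $\beta=2(1+\epsilon)/C(\lambda^*)$ and $L=\lceil\lambda^*/(g_-\rho)\rceil$. Then (9) allows $\chi_1>2$, and the small arrays use a share $(1+\epsilon)s^*/(g_-s)+o(1)$ of the elements. If $s=\infty$, take $\beta$ large enough to allow $\chi_1=4$, and take $L=\lfloor\epsilon n/m\rfloor$. In both cases, failure of acquisition contributes $o(1/(\rho n^3))$ to the MSE.

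Choose a design of total weight one with $B\le\Gamma+\epsilon$. Scale its total weight to $1-(1+\epsilon)s^*/(g_-s)-3\epsilon$, and add $2Q+30$ sites of total weight $\epsilon$. Rotate the arc of small arrays if necessary, so that all sites are distinct. Given $\psi$, the two stages use independent data. Proposition 4 and dominated convergence give $\limsup\rho n^3\mathcal E_n^*\le B(\mathbf w)$ for the resulting design. Let $\epsilon\to0$.

*Proof of the lower bound in c).* For $s=\infty$, use (7) with $W=1$. For $s<\infty$, take allocations with $\mathcal E(\mathcal A_n)\sim\mathcal E_n^*$. By the upper bound their MSE is $O(n^{-2})$, so (4) gives

$$
M_t\sum_lC(g_+\rho L_l)\ge(2-o(1))\omega. \tag{10}
$$

At most $1/\eta$ arrays have $L_l\ge\eta n$, and each contributes only $O(\ln\omega)$ to (10). The others contribute at most $\kappa g_+M_t\rho n(1-W_n(\eta))$ together. Hence

$$
\limsup_nW_n(\eta)\le1-\frac{s^*}{g_+s}\quad\text{for every }\eta>0, \tag{11}
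$$

and (7) applies. Part b) is the case $g_-=g_+=1$ of c). ∎

### B. Structure of Optimal Allocations

**Corollary 1.** *Assume equal gains and $s^*<s<\infty$.*

*a) If $\mathcal E(\mathcal A_n)\sim\mathcal E_n^*$, then $\lim_{\eta\to0}\liminf_nW_n(\eta)=1-s^*/s$. For every $\epsilon>0$, the arrays whose path SNR $\rho L_l$ is within $\epsilon$ of a maximizer of $C(\lambda)/\lambda$ contain $n_0(1+o(1))$ elements.*

*b) For large $n$, every allocation into arrays of equal size has $\mathcal E(\mathcal A)\ge c\,(\ln n)^2\,\mathcal E_n^*$.*

*Proof.* a) By (11), the limit is at most $1-s^*/s$. If it were smaller, a diagonal subsequence would satisfy the hypothesis of Proposition 2 with some $W<1-s^*/s$. This contradicts Theorem 1.

Thus, for any $\epsilon'>0$ and small enough $\eta$, the arrays with $L_l<\eta n$ eventually hold a share at most $s^*/s+\epsilon'$. By (10), they satisfy

$$
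\sum_{l:\,L_l<\eta n}\frac{L_l}n\cdot\frac{C(\rho L_l)}{\kappa\rho L_l}\ge\frac{s^*}s-o(1).
$$

The second factor is at most one. Outside the $\epsilon$-neighborhood of the maximizers it is bounded away from one. Letting $\epsilon'\to0$ proves the claim.

b) We may assume $\mathcal E(\mathcal A)\le\omega^2\mathcal E_n^*$, so that (10) holds. For the common size $L$ this gives $C(\rho L)/(\rho L)\ge2/s-o(1)$. Hence $\rho L=O(1)$ and $L=O(n/\omega)$. Now (8) gives $\mathcal E(\mathcal A)\ge c\,\omega^2/(\rho n^3)$. ∎

### C. The Constant $\Gamma$

**Proposition 5.** *Assume equal gains and $M_t\ge2$. As $R_0/R\to0$,*

$$
\Gamma=\frac{96R^2}{\pi^2(M_t-1)}\big(1+O(R_0/R)\big).
$$

*Two sites of weight $1/2$, a quarter circle apart, attain this value within the same factor.*

The proof is in Appendix E. In this setting a nearly optimal radar puts almost all of the remaining $n-n_0$ elements into two equal arrays at right angles.

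## VI. Conclusions

For the model (2) with equal gains, the allocation problem posed in [1] has an explicit asymptotic solution. The rate $1/(\rho n^3)$ suggested by the CRLB is attainable for $s>s^*$ and unattainable for $s<s^*$. Above the threshold, the whole cost of anomalous errors is the loss of $n_0$ elements from the optimized EMCB. For finite $s>s^*$, no common array size attains the optimal order.

The results are first-order asymptotics, and their error terms may decay only logarithmically. They retain the far-field, narrowband and independent-reflectivity assumptions as the arrays grow. The last assumption is most demanding below the threshold, where the attaining allocation places all sites on a shrinking arc. For unequal gains and finite $s$, the minimum is bounded here but not determined exactly.

## Appendix A

This appendix proves Proposition 1. The final change of measure is the sphere-packing argument of [18]. Restriction to a set on which the signals are close also appears, for Gaussian channels, in [12].

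*1) Reduction to one target.* Reveal $p_2,\dots,p_Q$ and their reflectivities, and subtract their echoes. Given any estimator, put $\hat p=\sum_q\hat p_q-\sum_{q\ge2}p_q$. Then $|\hat p-p_1|^2$ is at most $Q^2$ times the loss. Conditionally, $p_1$ is uniform on a set of area at least $\pi\delta^2$.

Let $P_p$ be the law of the remaining data, and put $\mathcal R(p)=\mathbb E_p|\hat p-p|^2$. By Markov's inequality, $\mathcal R$ is at most twice its average on a set $V\subset\mathcal D$ with $|V|\ge\pi\delta^2/2$. It suffices to find one $p\in V$ at which $\mathcal R(p)$ obeys the claimed bound.

*2) Weakened echoes.* Let $D$ and $\mu_t$ be as in (F5). We choose reduced SNRs $\mu_i(p)\in[0,\lambda_i(p)]$ and numbers $d_l,d_l'$ such that, for all $p$,

$$
\sum_kD(\mu_{kl}\|0)\le d_l,\qquad\sum_kD(\mu_{kl}\|\lambda_{kl})\le d_l'.
$$

For (4), take $\mu=\mu_{t(\lambda)}$ and $d_l=d_l'=M_tC(g_+\rho L_l)$.

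For (5), fix $\chi'>\chi(s)$. By (3),

$$
sC_t(\lambda)/\lambda\le t(1+\chi'/2)+(1-t)\chi'\quad\text{for all }t,\lambda .
$$

If $D(0\|\lambda)\le\chi'\lambda/s$, which holds for all $\lambda$ above a constant, take $\mu=0$. Otherwise choose $t\in(0,1)$ with $D(\mu_t\|\lambda)=\chi'\lambda/s$ and take $\mu=\mu_t$. Then (F5) gives $D(\mu\|0)\le(1+\chi'/2)\lambda/s$. So we may take

$$
d_l=(1+\chi'/2)M_t\rho L_l/s,\qquad d_l'=\chi'M_t\rho L_l/s .
$$

Write $d(S)=\sum_{l\in S}d_l$, and likewise $d'(S)$. In both cases $\mu_i\le K\ln(1+\lambda_i)$. Therefore $\max_i\mu_i=O(\ln\omega)$, while $\sum_i\lambda_i$, $\sum_i\mu_i^2$ and $\sum_ld_l$ are $O(\omega)$.

*3) Shared bearings.* Call an array *strong* if $\rho L_l>\omega^{-2}$. There are $O(\omega^3)$ strong arrays. Put $\Delta=\rho\omega^2=O(\omega^3/n)$ and

$$
S(p,p')=\{l\text{ strong}:A_l(p,p')\le\Delta\}.
$$

For fixed $p$, this set is determined by the position of $p'$ relative to $O(\omega^3)$ lines. It therefore ranges over a family $\mathcal S_p$ of $O(\omega^6)$ sets.

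For $l\notin S(p,p')$, (F1) and (F4) give $|\mathbf h_i(p)^H\mathbf h_i(p')|\le K\min(\rho L_l,\omega^{-2})$. Hence

$$
\sum_{i:\,l\notin S(p,p')}|\mathbf h_i(p)^H\mathbf h_i(p')|^2=O(1/\omega). \tag{12}
$$

*4) An extremal set.* Consider pairs $(U,F)$ in which $U\subset V$ is measurable with diameter at most $1/\omega$, and $F$ is a set of strong arrays satisfying

$$
A_l(p,p')\le1/(n\omega)\quad\text{for all }l\in F\text{ and }p,p'\in U. \tag{13}
$$

Fix $\epsilon\in(0,1)$. Choose a pair for which $|U|e^{(1+\epsilon)d(F)}$ is at least half its supremum. Comparison with $F=\emptyset$ gives

$$
|U|\ge c\,\omega^{-2}e^{-(1+\epsilon)d(F)}. \tag{14}
$$

Let $\nu$ be the uniform probability measure on $U$. We claim that, for every $p\in U$ and every $S$,

$$
\nu\{p':S(p,p')=S\}\le K\omega^{10}e^{-(1+\epsilon)d(S\setminus F)}. \tag{15}
$$

This is trivial for $S=\emptyset$. Otherwise the points in question lie in $p+\mathcal B$, where

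$$
\mathcal B=\{y:|y|\le2R_0,\ |\det(y,z_l-p)|\le\Delta\text{ for }l\in S\}.
$$

The set $\mathcal B$ is convex and symmetric, and lies in a centered rectangle with sides $O(1)$ and $O(\Delta)$. With $\theta=\omega^{-5}$, cover $p+\mathcal B$ by $O(\theta^{-2})$ translates of $\theta\mathcal B$. If $p',p''\in p+\mathcal B$ lie in one translate and $l\in S$, then

$$
A_l(p',p'')\le|\det(p''-p',z_l-p)|+|\det(p''-p',p'-p)|\le K\theta\Delta\le\frac1{n\omega}.
$$

Each resulting piece of $U$ thus satisfies (13) with $F\cup S$. By the choice of $(U,F)$, its area is at most $2|U|e^{-(1+\epsilon)d(S\setminus F)}$. Summing over the pieces proves (15).

*5) Weakened echoes cannot locate the target in $U$.* Fix $p_0\in U$. Define a law $\tilde P_p$ with independent paths as follows. Arrays in $F$ have their true law at $p_0$. On every other path,

$$
\mathbf r_i\sim\mathcal{CN}\big(\mathbf 0,\mathbf I+\mu_i(p)\mathbf v_i(p)\mathbf v_i(p)^H\big).
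$$

Let $\tilde P_\circ$ be the same law with all $\mu_i=0$. Let $\Lambda_p=d\tilde P_p/d\tilde P_\circ$, and let $\Lambda_{p,S}$ be its factor over the arrays in $S\setminus F$. Define

$$
T_p=\{\ln\Lambda_{p,S}\le d(S\setminus F)+\omega^{3/4}\text{ for all }S\in\mathcal S_p\}.
$$

Under $\tilde P_p$, path $i$ contributes $D(\mu_i\|0)+\mu_i(\xi_i-1)$ to $\ln\Lambda_p$, where the $\xi_i$ are independent unit exponentials. We have $\mathbb Ee^{x(\xi_i-1)}\le e^{x^2}$ for $0\le x\le1/2$. A Chernoff bound with parameter $\omega^{-1/2}$ therefore gives $\tilde P_p(T_p^c)=O(\omega^6e^{-\omega^{1/4}})=o(1)$.

For $S=S(p,p')$, bound $\Lambda_{p,S}$ using $T_p$ and integrate the remaining independent factors. By (F6) and (12),

$$
\tilde{\mathbb E}_\circ[\Lambda_p\mathbf 1_{T_p}\Lambda_{p'}]\le n^{o(1)}e^{d(S\setminus F)}. \tag{16}
$$

Call a radius $r$ *admissible* if every disc of radius $5r$ has $\nu$-measure at most $Kn^{-\epsilon}$. Tile the plane by squares of side $r$, and let $O_j$ be the concentric squares of side $3r$. The disc of radius $r$ about $\hat p$ lies in some $O_j$. By the Cauchy–Schwarz inequality, (15) and (16),

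$$
\begin{aligned}
\Big[\int\tilde P_p(|\hat p-p|\le r,\ T_p)\,d\nu\Big]^2
&\le\sum_j\tilde{\mathbb E}_\circ\Big(\int_{O_j}\Lambda_p\mathbf 1_{T_p}\,d\nu\Big)^2\\
&\le9\iint_{|p-p'|\le5r}\tilde{\mathbb E}_\circ[\Lambda_p\mathbf 1_{T_p}\Lambda_{p'}]\,d\nu\,d\nu\\
&\le n^{o(1)}\sup_{x\ge0}e^x\min\big(n^{-\epsilon},e^{-(1+\epsilon)x}\big)\\
&=n^{-\epsilon^2/(1+\epsilon)+o(1)}.
\end{aligned}
$$

Hence, for admissible $r$, some $p\in U$ has $\tilde P_p(|\hat p-p|>r)=1-o(1)$.

*6) Change of measure.* Obtain $P_p'$ from $\tilde P_p$ by giving the arrays in $F$ their true law at $p$. Conditioning on the reflectivities bounds the divergence between these two laws by

$$
\sum_{i:\,l\in F}\|\mathbf h_i(p)-\mathbf h_i(p_0)\|^2\le K\rho n\,\omega^{-2}=o(1),
$$

where we used (13), the diameter of $U$, (F1) and (F4). By Pinsker's inequality, $P_p'(|\hat p-p|>r)=1-o(1)$.

Under $P_p'$, the variable $\ln(dP_p'/dP_p)$ has mean at most $d'(F^c)$. Its variance is at most $\sum_i[(\lambda_i-\mu_i)/(1+\lambda_i)]^2=O(\omega)$. It is therefore at most $d'(F^c)+\omega^{3/4}$ with probability $1-o(1)$, and

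$$
\mathcal R(p)\ge n^{-o(1)}\,r^2\,e^{-d'(F^c)}. \tag{17}
$$

The choice $r^2=n^{-\epsilon}|U|$ is always admissible. When $d=d'$, (14) and (17) give (4) up to a factor $n^{-O(\epsilon)}$.

For (5), if $F=\emptyset$, the same choice gives $\mathcal R(p)\ge n^{-\chi'-\epsilon-o(1)}$. If $F\ne\emptyset$, (13) confines $U$ to a strip of width $O(1/n)$, so $r=n^{1-\epsilon}|U|$ is admissible. Put $x=\sum_{l\in F}L_l/n\le1$. By (14) and (17),

$$
\frac{\ln\mathcal R(p)}{\omega}\ge2-(2+\chi')x-\chi'(1-x)-O(\epsilon)-o(1)\ge-\chi'-O(\epsilon)-o(1).
$$

All estimates are uniform in the allocation, the estimator and $V$. Let $\epsilon\to0$ and $\chi'\downarrow\chi(s)$. ∎

## Appendix B

This appendix proves Proposition 2. Tile $\mathbb R^{2Q}$ by cubes of side $n^{-1/2}$, and reveal the cube containing $\psi$. The cubes contained in $\Psi$ carry probability $1-o(1)$. Each is a product of $Q$ squares.

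In such a cube we may assume that the estimates are labeled. If they can be ordered to lie within $\delta/3$ of the centers of the squares, this order is the best matching for large $n$. Otherwise, replacing them by the centers lowers the loss.

Fix a smooth density on $[0,1]$ that vanishes at the ends, is at most $1+\epsilon$, and has finite Fisher information $K_\epsilon$. The uniform density on a cube is at least $(1+\epsilon)^{-2Q}$ times the product of rescaled copies of it. Under this product prior, reveal all reflectivities and all positions except $p_q$.

Since $\mathbf a_L^H\mathbf a_L'=0$ and $\|\mathbf a_L'\|^2=\pi^2L(L^2-1)/12$, the Fisher information for $p_q$ is

$$
\mathcal I(p)=2\rho\sum_{k,l}|\alpha_{kl}^q|^2\Big[\frac{\pi^2L_l(L_l^2-1)}{12}\,g_k\nabla u_l\nabla u_l^T+L_l\,\mathrm{Re}\big(\dot{\mathbf b}_k^H\dot{\mathbf b}_k\big)\Big],
$$

where a dot denotes the Jacobian in $p$. The van Trees inequality [19] bounds the conditional MSE below by $\mathrm{Tr}(\bar{\mathcal I}+K_\epsilon n\mathbf I)^{-1}$, where $\bar{\mathcal I}$ is the prior average of $\mathcal I$. The bound $\mathrm{Tr}\,\mathbf M^{-1}\ge4/\mathrm{Tr}\,\mathbf M$ and Jensen's inequality now give (8).

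Let $\mathbf w$ consist of the arrays with $L_l\ge\eta n$, with weights $L_l/n$. For every $p$ in the square of target $q$,

$$
\frac{\bar{\mathcal I}+K_\epsilon n\mathbf I}{\rho n^3}\preceq\mathbf J_{\mathbf w}(p)+\xi\mathbf I,\qquad
\xi=K(\eta^2+n^{-1/2})\sum_{k,l}|\alpha_{kl}^q|^2\frac{L_l}n+\frac{K_\epsilon}{\rho n^2}.
$$

Here $\mathbb E\xi\le K\eta^2+o(1)$.

To remove $\xi$, take five new sites forming a regular pentagon, with independent reflectivities. Let $\mathbf J_0$ be their matrix with unit weights, and let $m_0$ be its least eigenvalue. By (F3), $\mathbb Em_0^{-2}\le K$. For $\theta>0$, considering the cases $\xi\le\theta^3m_0$ and $\xi>\theta^3m_0$ gives

$$
\mathrm{Tr}(\mathbf J_{\mathbf w}+\theta^3\mathbf J_0)^{-1}\le\mathrm{Tr}(\mathbf J_{\mathbf w}+\xi\mathbf I)^{-1}+\frac{2\xi}{\theta^6m_0^2}.
$$

The left side belongs to a design of total weight $W_n(\eta)+5\theta$. Its mean at every $p$ is at most $K\theta^{-3}$, so the omitted cubes contribute $o(1)$. Average over $p$ uniformly in each square, and then over cubes and targets:

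$$
\liminf_n\rho n^3\mathcal E(\mathcal A_n)\ge(1+\epsilon)^{-2Q}\Big[\frac\Gamma{(W+5\theta)^3}-\frac{K\eta^2}{\theta^6}\Big].
$$

Let $\eta\to0$, and then $\theta,\epsilon\to0$. ∎

## Appendix C

This appendix proves Proposition 3 by adapting the error analysis of orthogonal signals with diversity [14].

The grid has $O(n^{2-\gamma})$ points. Let $\bar p_q$ be the grid point in the cell of $p_q$. Then $|\bar p_q-p_q|\le Kn^{\gamma-1}$, and

$$
A_l(p_q,\bar p_q)\le A_1(p_q,\bar p_q)+|z_l-z_1|\,|\bar p_q-p_q|\le K/n .
$$

Thus $\|\mathbf v_i(\bar p_q)-\mathbf v_i(p_q)\|=o(1)$.

Call $x\in\mathcal G$ *far* if its distance from every target exceeds $n^{\gamma-1}\omega^3$. Suppose $Z(\bar p_q)>Z(x)$ for every $q$ and every far $x$. A selection near a target deletes all points near that target and no $\bar p_q$ of another target. By induction, each selection is near a new target, and the procedure succeeds.

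Fix $q$ and a far $x$. The sites are $cn^{-\gamma}/\omega$-separated. By (F1) and (F2), for each pair of points among $x,p_1,\dots,p_Q$, all but two arrays have $A_l\ge c\,\omega^2/n$. By (F4), the corresponding unit steering vectors have inner product $O(1/\omega)$. On all but a bounded number of paths, the pair

$$
(y_1,y_2)=\big(\mathbf v_i(\bar p_q)^H\mathbf r_i,\ \mathbf v_i(x)^H\mathbf r_i\big)
$$

is therefore circular Gaussian with covariance $\mathrm{diag}(1+\lambda_i(p_q),1)+o(1)$, uniformly. Here $\lambda\le\lambda_i(p_q)\le K$.

Without clipping, and with variances $1+\lambda$ and $1$, both $\mathbb Ee^{-t\phi(y_1)}$ and $\mathbb Ee^{(1-t)\phi(y_2)}$ equal $e^{-C_t(\lambda)}$. A larger variance lowers the first mean, and clipping lowers the second. The effect of clipping on the first vanishes as $H\to\infty$.

Fix $C'<C_t(\lambda)$ and take $H$ large. Since $\phi$ is bounded and Lipschitz, these paths satisfy, for large $n$,

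$$
\mathbb Ee^{-t\phi(y_1)}\le e^{-C'},\qquad\mathbb Ee^{-t\phi(y_1)+(1-t)\phi(y_2)}\le e^{-2C'}.
$$

The exceptional paths contribute a bounded factor. Put $M=M_tm$. Independence of the paths gives, for every $\tau$,

$$
P\big(Z(\bar p_q)\le\tau\big)\le Ke^{t\tau-MC'},
$$

$$
P\big(\tau<Z(\bar p_q)\le Z(x)\big)\le\mathbb E\,e^{t(Z(x)-Z(\bar p_q))+(1-2t)(Z(x)-\tau)}\le Ke^{-(1-2t)\tau-2MC'}.
$$

Choose $\tau$ by $(1-t)\tau=(2-\gamma)\omega-MC'$. Summing over $q$ and the far points bounds the failure probability by

$$
K\exp\Big(-\frac{MC'-(2-\gamma)t\omega}{1-t}\Big).
$$

This is $O(n^{-\chi_1})$ when $C'$ is close enough to $C_t(\lambda)$. ∎

## Appendix D

This appendix proves Proposition 4 by the likelihood-process method of [20]. Put $\Theta=\rho n\ge c\,\omega$, $p=p_q$ and $x=p+y/n$. The search region contains $\{|y|\le1\}$ and lies in $\{|y|\le3\omega^3\}$. On the retained paths define

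$$
\tilde\alpha_i=\alpha_i^q\sqrt{\lambda_i(p)},\qquad
\varrho_i(y)=\mathbf v_i(x)^H\mathbf v_i(p),\qquad
N_i(y)=\mathbf v_i(x)^H\big(\mathbf r_i-\alpha_i^q\mathbf h_i(p)\big).
$$

The objective is $\Phi(y)=\sum_i|\tilde\alpha_i\varrho_i(y)+N_i(y)|^2$. Let $\hat y$ be its maximizer, so that $\rho n^3|\hat p_q-p|^2=\Theta|\hat y|^2$.

*1) Noise and interference.* The $N_i$ are centered Gaussian fields, independent of the $\alpha_i^q$. Each $y$-derivative of $\mathbf v_i$ has bounded norm. For $l\in G_q$ and $q'\ne q$ we have $A_l(x,p_{q'})\ge1/(2\omega)$. By (F4), the other targets contribute variance $O(\rho\omega^2/n)=o(1)$ to $N_i$ and to each of its derivatives. Put

$$
\bar N_1=\max_i\|N_i\|_{C^2(|y|\le1)},\qquad\bar N_2=\max_i\sup_{|y|\le3\omega^3}|N_i(y)|.
$$

Sobolev's inequality on unit discs gives $\mathbb E\bar N_1^j\le K_j$ and $\mathbb E\bar N_2^j\le K_j\omega^6$ for every $j$.

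*2) Moments of the error.* By (F2), $G_q$ contains at least $32$ arrays for large $n$. Let $Y$ be the third largest of the sums $\sum_k|\alpha_{kl}^q|^2$ over $l\in G_q$. Then $\mathbb EY^{-29}\le K$ by (F3). By (F1), (F2) and (F4),

$$
\sum_i|\tilde\alpha_i|^2\big(1-|\varrho_i(y)|^2\big)\ge c\,\Theta Y\min(1,|y|^2).
$$

Put $\Xi=\max_i|\alpha_i^q|$. Expanding $\Phi(\hat y)\ge\Phi(0)$ gives

$$
\sqrt\Theta\,|\hat y|\le K(\Xi+\bar N_1)^2/Y\quad\text{if }|\hat y|\le1,
$$

$$
\sqrt\Theta\le K(\Xi+\bar N_2)^2/Y\quad\text{if }|\hat y|>1.
$$

The first right side has a bounded fourth moment. Markov's inequality with the 28th power of the second, together with Hölder's inequality, gives $P(|\hat y|>1)\le K\omega^6\Theta^{-14}$. This event contributes at most $K\omega^{12}\Theta^{-13}=o(1)$ to $\mathbb E[\Theta|\hat y|^2]$. So $\Theta|\hat y|^2$ has uniformly bounded mean and is uniformly integrable as $n\to\infty$.

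*3) Limit law.* For almost every $\psi$, no site is collinear with two targets. Then $G_q$ eventually contains all arrays. The Jacobian of $\mathbf v_i$ in $y$ at $0$ satisfies

$$
\mathbf v_i^H\dot{\mathbf v}_i=O(1/n),\qquad
\dot{\mathbf v}_i^H\dot{\mathbf v}_i=\frac{\pi^2w_l^2}{12}\nabla u_l\nabla u_l^T+o(1).
$$

Taylor's formula gives, uniformly for bounded $\zeta$,

$$
\Phi(\zeta/\sqrt\Theta)-\Phi(0)=-\tfrac12\zeta^T\mathbf J_{\mathbf w}(p)\zeta+\zeta^T\boldsymbol\xi+o_P(1),\qquad
\boldsymbol\xi=\frac2{\sqrt\Theta}\sum_i\mathrm{Re}\big(\tilde\alpha_i^*\dot{\mathbf v}_i^H\mathbf e_i\big).
$$

Given the reflectivities, $\boldsymbol\xi$ is centered Gaussian with covariance tending to $\mathbf J_{\mathbf w}(p)$. This matrix is almost surely positive definite. Since $\sqrt\Theta\,\hat y$ is tight, it equals $\mathbf J_{\mathbf w}(p)^{-1}\boldsymbol\xi+o_P(1)$. Uniform integrability gives $\mathbb E[\Theta|\hat y|^2]\to\mathbb E\,\mathrm{Tr}\,\mathbf J_{\mathbf w}(p)^{-1}$. This holds for every permitted sequence of points $\tilde p_q$, so the convergence is uniform in them. ∎

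## Appendix E

This appendix proves Proposition 5. Let the $X_l$ be independent sums of $M_t$ unit exponentials, let the $\mathbf n_l$ be unit vectors spanning the plane, and let $\sum_lw_l=1$. We show that $\mathbf J=\sum_lw_l^3X_l\mathbf n_l\mathbf n_l^T$ satisfies

$$
\mathbb E\,\mathrm{Tr}\,\mathbf J^{-1}\ge16/(M_t-1). \tag{18}
$$

Since $|\nabla u_l|\le1/(R-R_0)$, this gives the lower bound on $\Gamma$. For two sites a quarter circle apart, the vectors $R\nabla u_l$ are orthonormal up to $O(R_0/R)$. The upper bound then follows from $\mathbb EX_l^{-1}=1/(M_t-1)$.

Put $h_l=w_l^3X_l\mathbf n_l^T\mathbf J^{-1}\mathbf n_l$. Then $0\le h_l\le1$, $\sum_lh_l=2$, and

$$
\mathrm{Tr}\,\mathbf J^{-1}=\sum_lw_l^3X_l|\mathbf J^{-1}\mathbf n_l|^2\ge\sum_l\frac{h_l^2}{w_l^3X_l}.
$$

Let $f_l=\big((M_t-1)\mathbb E[h_l^2/X_l]\big)^{1/4}$. By Hölder's inequality, $\sum_lf_l^4/w_l^3\ge(\sum_lf_l)^4$. It suffices to prove $\sum_lf_l\ge2$.

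Order the means $\eta_l=\mathbb Eh_l$ decreasingly, and put $a=2^{-1/4}$. The Cauchy–Schwarz inequality and $M_t\ge2$ give $f_l\ge a\sqrt{\eta_l}$. If $\eta_2\le1/2$, then

$$
\sum_lf_l\ge a\big(\eta_1+\sqrt2(2-\eta_1)\big)\ge a(1+\sqrt2)>2.
$$

Otherwise put $y_l=\sqrt{1-\eta_l}\le1/\sqrt2$ for $l=1,2$. We claim that $f_l\ge1-ay_l/\sqrt2$. Since $\sum_{l\ge3}\eta_l=y_1^2+y_2^2$, the claim implies

$$
\sum_lf_l\ge2-a(y_1+y_2)/\sqrt2+a\sqrt{y_1^2+y_2^2}\ge2.
$$

For $0.4\le y\le1/\sqrt2$ we have $a\sqrt{1-y^2}\ge1-ay/\sqrt2$, by concavity and the two endpoint values. This proves the claim in that range.

For $y\le0.4$, use the inequality

$$
h^2+2vx(1-h)\ge1-(1-vx)_+^2\qquad(h\le1,\ v,x>0).
$$

Put $x=X_l/(M_t-1)$, divide by $x$ and take expectations. The weight $1/x$ turns the law of $x$ into that of an average of $M_t-1$ unit exponentials. By convexity, the mean of $(1-vx)_+^2$ under this law is at most its mean for one exponential, which is at most $1/(3v)$. Hence $f_l^4\ge1-2vy_l^2-1/(3v)$, and optimizing $v$ gives $f_l^4\ge1-\sqrt{8/3}\,y_l$.

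This linear function dominates the convex function $(1-ay/\sqrt2)^4$ on $[0,0.4]$. Indeed, they agree at $0$, and at $0.4$ their values are $0.346\ldots$ and $0.337\ldots$. This proves the claim and (18). ∎

## Appendix F: Elementary Identities and Inequalities

- **(F1) Bearings.** All bearings are bounded in modulus by $\arcsin(R_0/R)<\pi/2$. Hence
$$
|u_l(p)-u_l(p')|\asymp A_l(p,p')=|p-p'|\cdot\mathrm{dist}(z_l,\text{line through }p,p').
$$
This and the facts below remain true on a slightly larger disc.

- **(F2) Lines.** A line meeting $\mathcal D$ cuts the circle at points $z',z''$ with $|z'-z''|\ge c$. Its distance from a site $z$ is $|z-z'||z-z''|/(2R)$. Among $\eta$-separated sites, all but two are therefore at distance at least $c\eta$ from the line.

- **(F3) Fading.** For $m\ge3$ sites, let $Y$ be the third largest of the sums $\sum_k|\alpha_{kl}|^2$. A union bound gives $P(Y<x)\le\binom m2x^{m-2}$. If the sites have a fixed separation, (F1) and (F2) give $\mathbf J_{\mathbf w}(p)\succeq cY(\min_lw_l^3)\mathbf I$.

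- **(F4) Steering vectors.** Let $v=|u-u'|$ be bounded away from $2$. Summation by parts gives $|\mathbf a_L^{(j)}(u)^H\mathbf a_L(u')|\le K_jL^j\min(L,1/v)$ for the derivative of order $j\ge0$. Also $\|\mathbf a_L(u)-\mathbf a_L(u')\|^2\le KL^3v^2$. For $L\ge2$, the Dirichlet kernel satisfies $1-|\mathbf a_L(u)^H\mathbf a_L(u')|^2/L^2\ge c\min(1,L^2v^2)$.

- **(F5) Divergences.** The Kullback–Leibler divergence of $\mathcal{CN}(0,1+\mu)$ from $\mathcal{CN}(0,1+\lambda)$ is
$$
D(\mu\|\lambda)=\frac{1+\mu}{1+\lambda}-1-\ln\frac{1+\mu}{1+\lambda}.
$$
If $1+\mu_t=(1+\lambda)/(1+t\lambda)$, then $tD(\mu_t\|0)+(1-t)D(\mu_t\|\lambda)=C_t(\lambda)$. At $t=t(\lambda)$ both divergences equal $C(\lambda)$, and $\mu_t\le\ln(1+\lambda)$.

- **(F6) Likelihood ratios.** For unit vectors $\mathbf v,\mathbf v'$, let $\Lambda$ and $\Lambda'$ be the likelihood ratios of $\mathcal{CN}(\mathbf 0,\mathbf I+\mu\mathbf v\mathbf v^H)$ and $\mathcal{CN}(\mathbf 0,\mathbf I+\mu'\mathbf v'\mathbf v'^H)$ against white noise. Under white noise, $\mathbb E[\Lambda\Lambda']=(1-\mu\mu'|\mathbf v^H\mathbf v'|^2)^{-1}$ whenever $\mu\mu'|\mathbf v^H\mathbf v'|^2<1$.
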